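# A Sharp Basis-Size Threshold for Simulation-Based Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate linear program (ALP) with $B$ basis functions bounds the optimal cost of a discounted Markov decision process (MDP) from below. The saddle-point method of Lin, Nadarajah, and Soheili solves an ALP from simulator draws, each supplying one sampled next state per state-action pair. We study how many draws are needed to come within $\alpha$ of the ALP bound. We consider Lipschitz MDPs with effective horizon $H\ge2$, costs in $[0,1]$, and value function approximations bounded by $2H$.

After adding the $B(B+1)/2$ pairwise products of the basis functions, a new primal-dual method certifies such a bound with $\tilde O((B+n)H^3/\alpha^2)$ draws, where $n$ is the state-action dimension. The basis need not approximate the value function well. We then show that this number of added functions cannot be reduced in general. For the affine basis on a simplex, fixed dimensions, and $\alpha\le10^{-7}H$, every smaller enlargement chosen before sampling requires $\Omega(H^4/\alpha^2)$ draws in the worst case.

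If the action dimension in this example is at least $B$, our upper and lower bounds agree up to absolute constants, logarithms included, for both the original and the product basis. The results concern draws, not running time.

## 1. Introduction

Approximate linear programming restricts the linear programming formulation of an MDP to the span of a few basis functions (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). Every feasible value function approximation (VFA) yields a lower bound on the optimal policy cost, against which heuristics can be judged. In many applications, the expectations in the constraints are available only through simulation.

Lin, Nadarajah, and Soheili (2018), henceforth LNS, handle these expectations with proximal stochastic mirror descent (PSMD). They state that $O(\alpha^{-2}\log(1/\alpha)\log(1/\delta))$ iterations give an $\alpha$-optimal solution with probability $1-\delta$. The hidden constant depends heavily on the horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. With costs of order one and VFAs of order $H$, their explicit bound (EC.25) is of order at least $H^4/\alpha^2$ in the worst case. A finite MDP, in contrast, can be solved without function approximation from about $H^3/\alpha^2$ samples per state-action pair. The ratio of these rates is $100$ at $\gamma=0.99$, a value used in the experiments of LNS.

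We show that the fourth power is a property of the ALP itself: no algorithm avoids it. The factor $\log(1/\alpha)$ is also necessary, although the product of the two logarithms can be replaced by a sum.

A user who wants a cost bound, however, need not insist on a VFA in the original span. Any function satisfying the Bellman inequalities will do. We therefore ask how many basis functions must be added to match the original ALP bound at the cubic rate. In the worst case over bases, the answer is exactly
$$M:=B(B+1)/2 .$$

- Adding the $M$ pairwise products gives the rate $H^3/\alpha^2$ under our boundedness and Lipschitz assumptions (Theorem 1).
- For the affine basis on a simplex and small $\alpha/H$, adding any $m<M$ functions before sampling leaves a worst-case rate of at least $\sqrt{1-m/M}\,H^4/\alpha^2$ (Theorem 2). These functions may depend on the costs, the discount factor, and the target accuracy.

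We discuss related work in §2 and define the problem in §3. The effect of products is explained in §4 and turned into an algorithm in §5. We present the lower bound in §6 and conclude in §7. All proofs are in the electronic companion.

## 2. Literature review and novelty

The closest work is LNS, whose sampling model and measure of solution quality we adopt. We also use their idea of maintaining a density over violated constraints, and the volume argument in their Lemma EC.1. Wei et al. (2018) and Yao et al. (2023) give related primal-dual methods for general semi-infinite programs. Our improvement in $H$ relies on the Bellman structure of the constraints.

For finite MDPs, the cubic rate goes back to Azar et al. (2013). Zurek and Chen (2026a) determine it up to constants under nonadaptive sampling. Jin and Sidford (2020) obtain the fourth power with stochastic mirror descent. These methods keep one variable per state.

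With function approximation, Yang and Wang (2019) obtain the cubic rate for linearly parameterized transitions with anchor points. Shariff and Szepesvári (2020) and Neu and Okolo (2022) analyze saddle-point planners using core sets and approximation-error conditions. Our benchmark is the ALP bound itself, and we impose no such conditions. Cheikhi and Russo (2024) identify a different statistical cost of value-based methods in policy evaluation. Gains from leaving a benchmark class are also familiar in supervised learning (Foster et al. 2018).

Several of our tools are known.

- Proposition 1 is a pointwise relative of the total-variance argument of Azar et al. (2013). Zurek and Chen (2026b) give a version of that argument for approximate fixed points.
- Our primal update and its volume analysis follow Cover (1991), Blum and Kalai (1999), and Hazan et al. (2007).
- Our dual update and certificate adapt product-form weights (Cesa-Bianchi et al. 2007) and betting martingales (Waudby-Smith and Ramdas 2024).
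- The testing step is the second-moment method (Ingster and Suslina 2003), and the cubic lower bound adapts the instance of Azar et al. (2013).

To our knowledge, three results are new: the algorithm-independent fourth-power lower bound for ALPs, the cubic rate for arbitrary bases after adding products, and the threshold $M$.

## 3. Background material

### 3.1. MDP model and ALP

The state and action sets $\mathcal S$ and $\mathcal A$ are compact, convex, and full-dimensional. We write $x=(s,a)\in\mathcal X:=\mathcal S\times\mathcal A\subset\mathbb R^n$. The cost is $c(x)$, the transition kernel is $p(\cdot|x)$, and $\gamma\in[1/2,1)$. Let $V^*$ be the optimal value function and $q$ the initial distribution. Both $p$ and $q$ may have atoms, as in the inventory applications of LNS. We write $\mu(W):=\int W\,d\mu$ and $PW(x):=\int W(s')\,p(ds'|x)$.

A bounded measurable function $W$ is *feasible* if $W(s)\le c(x)+\gamma PW(x)$ for all $x$. Feasibility implies $W\le V^*$. Given basis functions $\phi_1,\dots,\phi_B$, let $v_\theta:=\sum_b\theta_b\phi_b$ and $\mathcal V:=\operatorname{span}\{1,\phi_1,\dots,\phi_B\}$. The ALP bound is
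$$F:=\max\{q(W):W\in\mathcal V\text{ feasible}\}.$$

To assess an arbitrary bounded measurable $W$, define
$$\hat h(W,x,s'):=c(x)+\gamma W(s')-W(s)+(1-\gamma)q(W),$$
$$h(W,x):=\mathbb E_p[\hat h(W,x,s')\,|\,x],\qquad \mathcal D(W):=H\inf_x h(W,x).$$
The shifted function
$$W^\circ:=W+\mathcal D(W)-q(W)$$
is feasible and has $q(W^\circ)=\mathcal D(W)$. Hence $\mathcal D(W)\le q(V^*)$. The quantity $\mathcal D(v_\theta)$ is the dual function of LNS, and $F=\max_\theta\mathcal D(v_\theta)$.

**Assumption 1.** *(a) The cost takes values in $[0,1]$. A known compact convex set $\Theta\subset\mathbb R^B$ with nonempty interior contains $0$ and an optimal ALP weight vector. For all $\theta\in\Theta$, we have $|v_\theta|\le2H$.*

*(b) There are a known $L\ge1$ and a norm in which $\mathcal X$ has diameter at most one, such that $c$ is $L$-Lipschitz, $p(\cdot|x)$ is $L$-Lipschitz in total variation, and $x\mapsto v_\theta(s)$ is $LH$-Lipschitz for all $\theta\in\Theta$.*

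This is a quantitative form of the assumptions of LNS. The bounds in part (a) can be arranged by shifting and rescaling the costs, with $\Theta$ and $\alpha$ rescaled accordingly. They imply $0\le F\le H$.

### 3.2. Simulators and enlargements

All data except $p$ are known. A *simulator* produces independent, identically distributed *draws*. A draw is a jointly measurable random map $\xi:\mathcal X\to\mathcal S$ with $\xi(x)\sim p(\cdot|x)$ for every $x$. Dependence across $x$ is unrestricted. In inventory control, for example, one demand realization defines a draw.

A method may inspect each draw at any number of points. A PSMD iteration uses at most two draws, one for each of its updates. A query for a single transition can be answered from a fresh draw, so lower bounds on draws also apply to such queries.

An *enlargement* is a linear space $\mathcal U\supseteq\mathcal V$ of bounded measurable functions. It may depend on the known data and on $(\alpha,\delta)$, but not on $p$ or the draws. It adds $m:=\dim\mathcal U-\dim\mathcal V$ functions, where $m=\infty$ is allowed.

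Let $N(\mathcal U)$ be the least number of draws with which some randomized method returns $W\in\mathcal U$ satisfying
$$\mathcal D(W)\ge F-\alpha \tag{1}$$
with probability at least $1-\delta$, for every kernel satisfying Assumption 1 and every simulator of that kernel. The benchmark $F$ always refers to the original basis.

## 4. Quadratic ALP enlargement

Consider the enlargement
$$\mathcal V_2:=\operatorname{span}\{1,\ \phi_b,\ \phi_b\phi_{b'}:1\le b\le b'\le B\},$$
which adds at most $M$ functions. For $\kappa\ge0$, it contains
$$W_\theta:=v_\theta+\kappa v_\theta^2 .$$

Condition (1) tolerates a constraint error of order $\alpha/H$, whereas a sampled constraint can have standard deviation of order $H$. This is the source of the rate $H^4/\alpha^2$. Adding $\kappa v_\theta^2$ creates slack proportional to $\mathbb E_p[(v_\theta(s')-v_\theta(s))^2\,|\,x]$. The noisiest constraints therefore receive the most slack.

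Proposition 1 quantifies this effect for two choices of a step length $\eta$ and the weight $\kappa$:
$$\text{linear: }\ \eta=\frac{\alpha}{400H^3},\ \ \kappa=0;\qquad\quad \text{quadratic: }\ \eta=\frac{\alpha}{4000H^2},\ \ \kappa=32\eta. \tag{2}$$

**Proposition 1.** *Suppose Assumption 1 holds and $0<\alpha\le H$. Let $\theta\in\Theta$, $x\in\mathcal X$, and $\rho\in[-1,1]$ satisfy $h(v_\theta,x)\ge\rho$. Under either choice in (2),*
$$\mathbb E_p\big[\hat h(W_\theta,x,s')-4\eta\,\hat h(W_\theta,x,s')^2\ \big|\ x\big]\ \ge\ \rho-\frac{\alpha}{4H}.$$

For the same loss, the quadratic choice permits a step length that is larger by a factor of order $H$.

## 5. Algorithm and guarantees

### 5.1. Algorithm

Algorithm 1 maintains a density $y_t$ on $\mathcal X$ and a density $\pi_t$ on $\Theta$. It uses the function
$$G(u):=2-\frac1{1+u},$$
which is positive and concave on $[-1/4,1/4]$.

**Algorithm 1.** Choose $(\eta,\kappa)$ from (2), and let $y_1$ and $\pi_1$ be uniform. For $t=1,\dots,T$:

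1. Form the VFA $W_t:=\int_\Theta W_\theta\,\pi_t(\theta)\,d\theta$.
2. Sample $x_t\sim y_t$, and obtain $s_t'\sim p(\cdot|x_t)$ from a fresh draw. Set $U_t:=\eta\hat h(W_t,x_t,s_t')$.
3. Update the primal density: $\pi_{t+1}(\theta)\propto\pi_t(\theta)\,G\big(\eta\hat h(W_\theta,x_t,s_t')\big)$.
4. Take another fresh draw $\xi_t$, and update the dual density: $y_{t+1}(x)\propto y_t(x)\big/\big(1+\eta\hat h(W_t,x,\xi_t(x))\big)$.

Return $\bar W_T:=T^{-1}\sum_{t\le T}W_t$ and
$$l_T:=\frac{H}{\eta T}\left[\sum_{t=1}^T\log G(U_t)-2n\log\frac{56LH^2}{\alpha}-2\log\frac2\delta\right]-\frac\alpha8 .$$

Step 1 needs only the first two moments of $\pi_t$. Step 3 favors weights that perform well on the sampled constraint, and Step 4 moves mass toward violated constraints. The output lies in $\mathcal V$ under the linear choice and in $\mathcal V_2$ under the quadratic choice.

As in the analysis of PSMD, we assume exact sampling from $y_t$. We also assume exact moments of $\pi_t$. These operations require no further draws, but they can be computationally expensive.

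### 5.2. Cost bound and iteration complexity

Define
$$K:=(B+2n)\log\frac{56LH^2}{\alpha}+3\log\frac2\delta .$$

**Theorem 1.** *Suppose Assumption 1 holds, $0<\alpha\le H$, and $\delta\in(0,1)$.*

*(i) With probability at least $1-\delta/2$, we have $l_T\le\mathcal D(\bar W_T)\le q(V^*)$ simultaneously for all $T\ge1$.*

*(ii) Fix $T\ge1200H^4K/\alpha^2$ under the linear choice, or $T\ge12000H^3K/\alpha^2$ under the quadratic choice. Then $l_T\ge F-\alpha$ with probability at least $1-\delta/2$.*

Together, the two parts give (1) with probability at least $1-\delta$ from $2T$ draws. By part (i), the reported bound remains valid under any stopping rule, including a run time limit. No separate simulation is needed to evaluate it.

## 6. Lower bound on the number of draws

Fix $B,k\ge1$. Let
$$\mathcal S=\Big\{s\in\mathbb R^B_+:\sum_{b=1}^Bs_b\le1\Big\},\qquad \mathcal A=[0,1]^k,\qquad s_0:=1-\sum_{b=1}^Bs_b .$$
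For $0\le i\le B$, let $e_i$ be the vertex with $s_i=1$, and put $z_{ij}:=(e_i+e_j)/2$. We write $[z]$ for the unit mass at $z$. The *simplex model* has the known data
$$\phi_b(s)=s_b,\quad c(s,a)=s_0,\quad q=\frac{199}{200}[e_0]+\frac1{200B}\sum_{b=1}^B[z_{0b}],\quad \Theta=[-2H,2H]^B,\quad L=4 .$$
Distances are measured by $\max\{\frac12\sum_{i=0}^B|s_i-\tilde s_i|,\ \|a-\tilde a\|_\infty\}$. The cost and basis satisfy the bounds in Assumption 1. Put
$$K_0:=k\log\frac{H^2}\alpha+\log\frac1\delta .$$

**Theorem 2.** *There is an absolute constant $c_*>0$ such that the following holds in the simplex model. If $0<\alpha\le10^{-7}H$ and $0<\delta\le1/4$, every enlargement $\mathcal U$ that adds $m$ functions satisfies*
$$N(\mathcal U)\ \ge\ c_*\Big(H^3+\sqrt{(1-m/M)_+}\;H^4\Big)\frac{K_0}{\alpha^2}.$$

The proof rests on the fact that the dual of an ALP balances flow only against its basis functions. If $m<M$, there are two state distributions that agree on $\mathcal U$, although one is more dispersed along some affine function $\psi$. We build a kernel that nearly carries the first distribution to the second.

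To the functions in $\mathcal U$, this flow appears stationary while the value function keeps making random jumps of order $H$. A change of order $\alpha/H^2$ in the jump probabilities then changes which VFAs are near-optimal. Detecting this change requires the stated number of draws.

Theorems 1 and 2 give the threshold. Below, $\asymp$ denotes equality up to absolute constant factors.

**Corollary 1.** *Under the conditions of Theorem 2, suppose that $k\ge B$.*

*(i) If $m\le0.99M$, and in particular if $\mathcal U=\mathcal V$, then $N(\mathcal U)\asymp H^4K_0/\alpha^2$.*

*(ii) If $m<M$, then $N(\mathcal U)\ge c_*H^4K_0/(B\alpha^2)$.*

*(iii) If $\mathcal U\supseteq\mathcal V_2$, then $N(\mathcal U)\asymp H^3K_0/\alpha^2$.*

A PSMD duality gap of at most $\alpha$ implies (1). Part (i) therefore limits every possible improvement of PSMD that keeps its basis and uses a bounded number of draws per iteration. Part (iii) shows that, once the products are present, further functions reduce the number of draws by at most a constant factor.

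## 7. Conclusions

Solving an ALP from simulated transitions requires a fourth power of the horizon in the worst case. Under Assumption 1, its bound can nevertheless be matched and certified at the cubic rate by adding the pairwise products of the basis functions. For the affine basis on a simplex, no smaller enlargement fixed before sampling achieves this rate.

Our lower bound is a worst case over kernels and simulators. It does not cover basis functions learned from the draws or tailored to a known kernel. We have not determined the best dependence on $B$ when the action dimension is smaller than $B$. We also make no claim about running time or the quality of greedy policies.

# Electronic Companion

## EC.1. Proofs of the upper bounds

Put $\varepsilon:=\alpha/H\le1$. Under either choice in (2), we have $\kappa\le1/(4H)$ and $5\eta H\le1/4$. The map $u\mapsto u+\kappa u^2$ has slope in $[0,2]$ on $[-2H,2H]$ and sends this interval onto one of length $4H$.

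Every $W_\theta$, and every average $W$ of such functions, therefore takes values in that interval and is $2LH$-Lipschitz. For these functions,
$$|\hat h(W,x,s')|\le5H,\qquad|\eta\hat h(W,x,s')|\le\tfrac14,\qquad h(W,\cdot)\text{ is }7LH\text{-Lipschitz}. \tag{EC.1}$$
The last constant collects $L$ from $c$, $4LH$ from $PW$, and $2LH$ from $W$.

**Proof of Proposition 1.** Under the linear choice, $4\eta\hat h^2\le100\eta H^2=\varepsilon/4$, which proves the claim.

For the quadratic choice, write $v=v_\theta$ and $Y=v(s')-v(s)$, and suppress the arguments $(x,s')$. Define
$$r_1:=c(x)+(1-\gamma)\big(q(v)-v(s')\big),\qquad r_2:=(1-\gamma)\big(q(v^2)-v(s')^2\big).$$
Then $|r_1|\le5$, $|r_2|\le4H$, and $\hat h(v)=Y+r_1$. Since $v(s')^2-v(s)^2=2v(s)Y+Y^2$,
$$\hat h(W_\theta)=\big(1+2\kappa v(s)\big)\hat h(v)+\kappa Y^2+\kappa\big(r_2-2v(s)r_1\big).$$
The factor $1+2\kappa v(s)$ is nonnegative and within $4\kappa H$ of one. The last term is at least $-24\kappa H$. As $|\rho|\le1$, we obtain
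$$\mathbb E[\hat h(W_\theta)]\ge\rho+\kappa\,\mathbb E[Y^2]-28\kappa H .$$

We also have $|\hat h(W_\theta)|\le|W_\theta(s')-W_\theta(s)|+5\le2|Y|+5$. Hence
$$4\eta\hat h(W_\theta)^2\le32\eta Y^2+200\eta .$$
Because $\kappa=32\eta$, the terms in $\mathbb E[Y^2]$ cancel on subtraction. The remaining loss is $896\eta H+200\eta\le1000\eta H=\varepsilon/4$. □

**Proof of Theorem 1.** Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ iterations. Define
$$u_t(x):=\eta\hat h(W_t,x,\xi_t(x)),\qquad \bar u_t(x):=\eta h(W_t,x),\qquad \Gamma_T:=\prod_{t\le T}G(U_t).$$

*Validity of the bound.* Set
$$A_T:=\int\prod_{t\le T}\frac1{1+u_t(x)}\,y_1(x)\,dx,\qquad C_T:=\int\prod_{t\le T}\big(1+u_t(x)\big)e^{-\bar u_t(x)}\,y_1(x)\,dx .$$
The process $C_T$ is a supermartingale, because $\mathbb E_{t-1}[u_t(x)]=\bar u_t(x)$ and $(1+u)e^{-u}\le1$.

By Step 4, $A_t/A_{t-1}=\int y_t(x)(1+u_t(x))^{-1}dx$. This ratio has conditional mean $\mu_t:=\mathbb E_{t-1}[(1+U_t)^{-1}]$. It is conditionally independent of $G(U_t)$, whose conditional mean is $2-\mu_t$. Since $\mu_t(2-\mu_t)\le1$, the process $A_T\Gamma_T$ is also a supermartingale.

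Ville's inequality states that a nonnegative supermartingale starting at one ever exceeds $2/\delta$ with probability at most $\delta/2$. Apply it to $(A_T\Gamma_T+C_T)/2$ and use the arithmetic-geometric mean inequality. With probability at least $1-\delta/2$,
$$A_TC_T\Gamma_T\le(2/\delta)^2\qquad\text{for all }T. \tag{EC.2}$$

Because $h$ is affine in $W$, we have $\sum_t\bar u_t(x)=\eta T\,h(\bar W_T,x)$. The Cauchy–Schwarz inequality gives
$$A_TC_T\ge\left(\int e^{-\eta Th(\bar W_T,x)/2}\,y_1(x)\,dx\right)^2 .$$
Let $x^*$ minimize $h(\bar W_T,\cdot)$, and put $r=\varepsilon/(56LH)$. The set $(1-r)x^*+r\mathcal X\subseteq\mathcal X$ has uniform probability $r^n$. By (EC.1), $h(\bar W_T,x)\le\mathcal D(\bar W_T)/H+\varepsilon/8$ on this set. Therefore
$$A_TC_T\ge r^{2n}\exp\big(-\eta T\,[\mathcal D(\bar W_T)/H+\varepsilon/8]\big).$$
Substituting in (EC.2) and taking logarithms yields $l_T\le\mathcal D(\bar W_T)$. This proves part (i).

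*Quality of the bound.* Let $U_t(\theta):=\eta\hat h(W_\theta,x_t,s_t')$, so that $U_t=\int U_t(\theta)\pi_t(\theta)\,d\theta$. By concavity, $G(U_t)\ge\int G(U_t(\theta))\pi_t(\theta)\,d\theta$. The right side is the normalizing constant in Step 3. Multiplying over $t$ gives
$$\Gamma_T\ge\int_\Theta\prod_{t\le T}G(U_t(\theta))\,\pi_1(\theta)\,d\theta. \tag{EC.3}$$

Let $\theta^*\in\Theta$ be optimal, and put $\rho^*:=F/H\in[0,1]$. With $r'=\varepsilon/(20H)$, define $\Theta':=(1-r')\theta^*+r'\Theta\subseteq\Theta$. We have $h(v_{\theta^*},x)\ge\rho^*$, and $h(v_\theta,x)\ge-4H$ throughout $\Theta$. Hence, for all $\theta\in\Theta'$ and all $x$,
$$h(v_\theta,x)\ge\rho^*-5Hr'=\rho^*-\varepsilon/4 .$$

For $|u|\le1/4$,
$$\frac1{G(u)}=1-u+\frac{2u^2}{1+2u}\le1-u+4u^2 .$$
Proposition 1 thus shows that, for each $\theta\in\Theta'$,
$$\mathbb E_{t-1}\big[1/G(U_t(\theta))\big]\le1-\eta(\rho^*-\varepsilon/2)\le e^{-\eta(\rho^*-\varepsilon/2)} .$$

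Let $Z$ be the uniform average of $\prod_t1/G(U_t(\theta))$ over $\Theta'$. By Markov's inequality, $Z\le(2/\delta)e^{-\eta T(\rho^*-\varepsilon/2)}$ with probability at least $1-\delta/2$. Restricting (EC.3) to $\Theta'$ and applying Jensen's inequality gives $\Gamma_T\ge(r')^B/Z$. On this event,
$$l_T\ge F-\frac{5\alpha}8-\frac{HK}{\eta T}.$$
Both iteration bounds in part (ii) equal $3HK/(\eta\alpha)$ for the respective $\eta$. The last term is therefore at most $\alpha/3$, and $l_T\ge F-\alpha$. □

## EC.2. Proofs of the lower bounds

We work in the simplex model and first establish two lemmas. Put
$$\Delta:=250000\,\alpha/H^2\le\frac1{40H},\qquad I:=\lfloor1/\Delta\rfloor\ge80,\qquad J:=I^k .$$
Split $\mathcal A$ into $J$ equal cubes with centers $a_1,\dots,a_J$. Define $\beta_j(a):=(1-2I\|a-a_j\|_\infty)_+$ for $j\ge1$, and $\beta_0:=0$. At each $a$, at most one of these functions is positive. Let $\Lambda$ be the finite set of vertices and edge midpoints of $\mathcal S$.

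Both hard families have the following form. Let $Q_0$ and $Q_1$ be positive distributions on a finite set of signals $\zeta$, at total variation distance $\Delta$. Write $Q_\beta:=(1-\beta)Q_0+\beta Q_1$. Let $R(\cdot|s,\zeta)$ be a distribution on $\Lambda$ that is $2$-Lipschitz in $s$ in total variation. Set
$$p_j(\cdot|s,a):=\sum_\zeta Q_{\beta_j(a)}(\zeta)\,R(\cdot|s,\zeta),\qquad j=0,\dots,J. \tag{EC.4}$$
Since $2I\Delta\le2$, each $p_j$ is $4$-Lipschitz.

**Lemma EC.1.** *Let $\chi^2:=\sum_\zeta(Q_1(\zeta)-Q_0(\zeta))^2/Q_0(\zeta)$. The kernels (EC.4) have simulators with the following property. Any test that uses $N$ draws to decide whether $j=0$, with error probability at most $\delta\le1/4$ for every $j$, has $N\ge K_0/(8\chi^2)$.*

*Proof.* To simulate $p_j$, generate independent signals $\zeta_0,\dots,\zeta_J$. All have law $Q_0$, except that $\zeta_j\sim Q_1$ when $j\ge1$. Also generate independent uniform variables $\upsilon,\upsilon'$ on $(0,1)$.

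For an action $a$, let $i(a)$ be the index with $\beta_i(a)>\upsilon$, or $0$ if there is none. Obtain $\xi(s,a)$ from $R(\cdot|s,\zeta_{i(a)})$ by inverse transform sampling with $\upsilon'$. Then $\xi(s,a)\sim p_j(\cdot|s,a)$. The map from signals and uniform variables to $\xi$ does not depend on $j$, so we may reveal all of them to the test.

Let $Z_j$ be the likelihood ratio of $N$ such observations under $j$ relative to $0$. Under $j=0$, the variables $Z_1,\dots,Z_J$ are independent, with mean one and variance $(1+\chi^2)^N-1$. Let $\bar Z$ be their average, and let $\mathcal E$ be the event that the test rejects $j=0$. Then
$$\frac12\le1-2\delta\le\mathbb E_0[(\bar Z-1)\mathbf 1_{\mathcal E}]\le\sqrt{\delta\,e^{N\chi^2}/J}.$$
Hence $N\chi^2\ge\log(J/(4\delta))$. Finally, $J/4\ge\sqrt J$ and $H^2/\alpha\le500000\,I\le I^4$. These inequalities give $\log(J/(4\delta))\ge K_0/8$. □

For $\sigma\in\{-1,1\}^{B+1}$ with $\sigma_0=1$, define the affine function $\psi_\sigma(s):=\sum_{i=0}^B\sigma_is_i$. It takes values in $[-1,1]$ on $\mathcal S$ and in $\{-1,0,1\}$ on $\Lambda$.

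**Lemma EC.2.** *Suppose that $\mathcal U$ adds $m<M$ functions. There are a vector $\sigma$ with at least $B/10$ negative entries and probability measures $\mu^+,\mu^-$ on $\Lambda$ such that $\mu^+(W)=\mu^-(W)$ for all $W\in\mathcal U$, and*
$$w:=\mu^+(\psi_\sigma^2)-\mu^-(\psi_\sigma^2)\ge\tfrac1{14}\sqrt{1-m/M}.$$

*Proof.* Define the vector of second differences $\partial W\in\mathbb R^M$ by
$$(\partial W)_{ij}:=\tfrac12\big(W(e_i)+W(e_j)\big)-W(z_{ij}),\qquad0\le i<j\le B .$$
It vanishes for affine functions, so $\dim\partial\mathcal U\le m$. Let $\Pi$ be the orthogonal projection onto $(\partial\mathcal U)^\perp$. Its rank is at least $M-m$.

The vector $X_\sigma:=\partial(\psi_\sigma^2)$ has entries $(1-\sigma_i\sigma_j)/2$. For independent uniform signs $\sigma_1,\dots,\sigma_B$, these entries are uncorrelated and have variance $1/4$. Thus $\mathbb E\|\Pi X_\sigma\|_2^2\ge(M-m)/4$, and some $\sigma$ has $\|\Pi X_\sigma\|_2\ge\sqrt{M-m}/2$. This $\sigma$ has a negative entry, because $X_\sigma\neq0$.

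Suppose it has fewer than $B/10$ negative entries, so that $B>10$. Partition $\{1,\dots,B\}$ into three blocks of size at least $B/5$. Flipping the signs in any nonempty collection of blocks produces more than $B/10$ negative entries. Since $X_\sigma$ has degree at most two in the signs, its alternating sum over all eight block flips is zero. By the triangle inequality, one of the seven flipped vectors retains at least one seventh of $\|\Pi X_\sigma\|_2$.

In either case, we obtain $\sigma$ with at least $B/10$ negative entries such that $u:=\Pi X_\sigma$ satisfies $\|u\|_2\ge\sqrt{M-m}/14$. Define the signed measure $\mu$ on $\Lambda$ by $\mu(W):=\langle u,\partial W\rangle$. It annihilates $\mathcal U$, and $\mu(\psi_\sigma^2)=\|u\|_2^2$. Its positive and negative parts have equal mass, which is at most $\|u\|_1\le\sqrt M\|u\|_2$. Normalizing these parts gives $\mu^+$ and $\mu^-$ with $w\ge\|u\|_2/\sqrt M$. □

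**Proof of Theorem 2.** For each of two families of the form (EC.4), we show that an output satisfying (1) reveals whether $j=0$.

*The cubic term.* Take $\zeta\in\{0,1\}$, $Q_\beta(1)=\gamma-\beta\Delta$, and
$$R(\cdot|s,\zeta)=s_0\zeta\,[e_0]+(1-s_0\zeta)\,[e_1].$$
The Bellman equation gives $V^*(s)=\vartheta s_0$. Here $\vartheta=\vartheta_0:=1/(1-\gamma^2)$ if $j=0$, and $\vartheta=\vartheta_1:=1/(1-\gamma^2+\gamma\Delta)$ otherwise. Since $V^*\in\mathcal V$ and $\vartheta\le H$, Assumption 1 holds and $F=q(V^*)$.

If $W$ satisfies (1), then $V^*-W^\circ\ge0$ and $q(V^*-W^\circ)\le\alpha$. Consequently, the shift-invariant statistic $W(e_0)-B^{-1}\sum_bW(z_{0b})$ is within $200\alpha$ of $\vartheta/2$. This statistic identifies whether $j=0$, because
$$\vartheta_0-\vartheta_1=\gamma\Delta\,\vartheta_0\vartheta_1\ge\Delta H^2/12>800\alpha .$$
For this family, $\chi^2=\Delta^2/(\gamma(1-\gamma))\le2H\Delta^2$. Lemma EC.1 gives, for every enlargement,
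$$N(\mathcal U)\ge\frac{K_0}{16H\Delta^2}. \tag{EC.5}$$
This proves the theorem when $m\ge M$. Assume from now on that $m<M$.

*Construction of the second family.* Take $\sigma$, $\mu^\pm$, and $w\le1$ from Lemma EC.2. Write $\psi=\psi_\sigma$ and $\Lambda_\zeta:=\{z\in\Lambda:\psi(z)=\zeta\}$ for $\zeta\in\{-1,0,1\}$. The measure $q$ is supported on $\Lambda_0\cup\Lambda_1$, with
$$\tfrac1{2000}\le q(\Lambda_0)\le\tfrac1{200}.$$

Choose $b$ with $\sigma_b=-1$, and set
$$\nu^\pm:=\mu^\pm+4[e_0]+4[z_{0b}].$$
These measures have mass $9$ and agree on $\mathcal U$. They agree in particular on $1$ and $\psi$, and they differ by $w$ on $\psi^2$. Therefore
$$\nu^+(\Lambda_{\pm1})=\nu^-(\Lambda_{\pm1})+w/2,\qquad\nu^+(\Lambda_0)=\nu^-(\Lambda_0)-w. \tag{EC.6}$$

Put $\lambda:=\nu^-(\Lambda_0)\in[4,5]$ and $\omega:=w/\lambda$. Then $\sqrt{1-m/M}/70\le\omega\le1/4$. We will prove
$$N(\mathcal U)\ge\frac{\omega K_0}{64\Delta^2}. \tag{EC.7}$$
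If $\omega<1/H$, this follows from (EC.5). We may thus assume $\omega\ge1/H$, which implies $\gamma\ge3/4$.

Each $\Lambda_\zeta$ has positive $\nu^+$-mass. Let $\nu_\zeta$ be the normalized restriction of $\nu^+$ to $\Lambda_\zeta$, and let $c_\zeta:=\nu_\zeta(s_0)$ be its mean cost. The added point masses ensure that
$$c_{-1}=0,\qquad c_0\in[2/5,1/2],\qquad c_1\in[4/5,1].$$
Consequently,
$$d:=\frac{1-\omega}{H}\Big(\frac12-\frac{c_0}{c_1}\Big)$$
satisfies $|d|\le1/(8H)$. For all $\beta\in[0,1]$, we then have
$$|d-\beta\Delta|\le\frac1{4H}\le\frac\omega4. \tag{EC.8}$$

Define
$$Q_\beta(\pm1):=\frac\omega2\pm(d-\beta\Delta),\qquad Q_\beta(0):=1-\omega,$$
$$R(\cdot|s,\zeta):=(\psi(s))_+\,\nu_1+(-\psi(s))_+\,\nu_{-1}+(1-|\psi(s)|)\,\nu_\zeta .$$
The kernel $R$ is $2$-Lipschitz because $\psi$ is. By (EC.8), $Q_\beta(\pm1)\ge\omega/4$, so $\chi^2\le8\Delta^2/\omega$.

*Feasibility in the second family.* Define
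$$V(s):=s_0+\tfrac12\gamma c_1H\,(1+\psi(s)),\qquad g:=c_1\Delta H^2 .$$
The function $V$ is affine with values in $[0,H]$, and $200000\,\alpha\le g\le H/40$.

Using $\gamma H=H-1$, we find $\nu_{-1}(V)=0$, $\nu_0(V)=c_0+(H-1)c_1/2$, and $\nu_1(V)=c_1H$. The choice of $d$ gives
$$\sum_\zeta Q_\beta(\zeta)\nu_\zeta(V)=c_1H\big(\tfrac12-\beta\Delta\big).$$
Under $p_j$, it follows that
$$c(x)+\gamma PV(x)-V(s)=-\gamma\,(1-|\psi(s)|)\,\beta_j(a)\,g/H .$$
Thus, for bounded $f$, the function $V-f$ is feasible exactly when
$$f(s)\ge\gamma Pf(x)+\gamma\,(1-|\psi(s)|)\,\beta_j(a)\,g/H\qquad\text{for all }x. \tag{EC.9}$$
Every such $f$ is nonnegative, since $\inf f\ge\gamma\inf f$. When $j=0$, we have $V=V^*$ and $F=q(V)$, and the weights of $V$ lie in $\Theta$.

*The ALP bound when $j\ge1$.* Let $f^\dagger:=2g(1-\psi)$. We have $P\psi=\psi+2(1-|\psi|)(d-\beta_j\Delta)$, so (EC.8) gives
$$f^\dagger-\gamma Pf^\dagger=2g\Big[\frac{1-\psi}H+2\gamma(1-|\psi|)(d-\beta_j\Delta)\Big]\ge\frac{g\,(1-|\psi|)}H .$$
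Hence $f^\dagger$ satisfies (EC.9). Since $q(f^\dagger)=2g\,q(\Lambda_0)$,
$$F\ge q(V)-g/100. \tag{EC.10}$$

We next verify that $\Theta$ contains an optimal weight vector. Let $f$ be an affine solution of (EC.9). Among the vertices of each sign $\sigma_i$, choose one that minimizes $f$. Let $\tilde f$ be the affine function of $\psi$ that agrees with $f$ on the segment joining these two vertices.

Then $\tilde f\le f$ at every vertex, and hence everywhere. The kernel depends on $s$ only through $\psi(s)$. Applying (EC.9) for $f$ along the segment therefore shows that $\tilde f$ satisfies (EC.9) everywhere.

The ALP can thus be restricted to solutions $f$ that are affine in $\psi$ and satisfy $q(f)\le q(f^\dagger)$. Such an $f$ is nonnegative and at most $2g$ where $\psi=0$, so $0\le f\le4g$. This set is compact, and an optimum $V-f$ exists. Its weights are differences of its values at vertices, so they have absolute value at most $H+4g<2H$. Assumption 1 holds for every $p_j$.

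*The loss forced on $\mathcal U$ when $j\ge1$.* Let $f\in\mathcal U$ satisfy (EC.9). Put
$$f_\zeta:=\nu_\zeta(f),\qquad f^*:=\max_\zeta f_\zeta,\qquad \underline f:=\min_{\Lambda_0}f .$$
At the action $a_j$, inequality (EC.9) gives
$$f\ge\gamma f_{\pm1}\ \text{ on }\Lambda_{\pm1},\qquad\underline f\ge\gamma\sum_\zeta Q_1(\zeta)f_\zeta+\frac{\gamma g}H. \tag{EC.11}$$
Integrating these bounds against $\nu^-$, and using (EC.6) and $\lambda\omega=w$, yields
$$\nu^-(f)\ge\gamma\,\nu^+(f)+\gamma\lambda\Big[(d-\Delta)(f_1-f_{-1})+\frac gH\Big].$$
Because $f\in\mathcal U$, we have $\nu^-(f)=\nu^+(f)\le9f^*$. Together with (EC.8) and $|f_1-f_{-1}|\le f^*$, this gives
$$9f^*\ge\gamma\lambda\,(g-f^*/4).$$
As $\gamma\lambda\ge3$, we conclude that $f^*\ge g/4$.

It remains to transfer this bound to $\underline f$. By (EC.11), $\underline f\ge\gamma(1-\omega)f_0\ge\frac9{16}f_0$. Using $f_0\ge\underline f$ in the same inequality gives
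$$\big(1-\gamma(1-\omega)\big)\,\underline f\ge\gamma\,\frac\omega4\,f_{\pm1}.$$
The coefficient on the left is at most $1/H+\omega\le2\omega$, so $\underline f\ge\frac3{32}f_{\pm1}$. Hence
$$\underline f\ge\tfrac3{32}f^*\ge g/44. \tag{EC.12}$$

*The test.* Suppose $W\in\mathcal U$ satisfies (1). Consider the statistic
$$\tau(W):=\min_{\Lambda_0}(V-W)-(V-W)(e_0),$$
which can be computed without knowing $j$. The function $f:=V-W^\circ$ belongs to $\mathcal U$ and satisfies (EC.9). By shift invariance, $\tau(W)=\underline f-f(e_0)$.

If $j=0$, then $q(f)\le\alpha$. Since $f\ge0$ and $q(\Lambda_0)\ge1/2000$, we get $\tau(W)\le2000\alpha$.

If $j\ge1$, then (EC.10) gives $q(f)\le\alpha+g/100$. Therefore
$$f(e_0)\le\tfrac{200}{199}\big(\alpha+g/100\big)\le2\alpha+g/99 .$$
By (EC.12),
$$\tau(W)\ge\frac g{44}-\frac g{99}-2\alpha\ge\frac g{80}-2\alpha>2000\alpha .$$

Comparing $\tau(W)$ with $2000\alpha$ thus decides whether $j=0$, with error probability at most $\delta$. Lemma EC.1 and $\chi^2\le8\Delta^2/\omega$ give (EC.7). Averaging (EC.5) and (EC.7), and substituting the value of $\Delta$ and the lower bound on $\omega$, completes the proof. □

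**Proof of Corollary 1.** When $k\ge B$, we have $B+2n\le5k$. Since $L=4$, $H^2/\alpha\ge10^7$, and $\delta\le1/4$, it follows that $K\asymp K_0$. Theorem 1 supplies the upper bounds: the linear choice applies to every enlargement, and the quadratic choice applies whenever $\mathcal U\supseteq\mathcal V_2$. Theorem 2 supplies the lower bounds. For part (ii), note that $m<M$ implies $1-m/M\ge1/M\ge1/B^2$. □
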